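# Tight Parameterized Approximations for the Connected k-Median Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Connected k-Median* problem of Swamy & Kumar, one opens at most $k$ facilities, assigns clients to them, and joins them by a Steiner tree that costs $M$ per unit length. We ask whether the tree makes the problem harder to approximate than $k$-median. We answer this for algorithms that run in time $g(k)\cdot\mathrm{poly}(n)$.

When the tree is paid for in the objective, it does not. We give a randomized $(1+2/e+\epsilon)$-approximation algorithm with running time $(k/\epsilon)^{O(k)}n^{O(1)}$. When the facilities and the tree must fit within a hard budget, and the assignment cost is minimized, we get a ratio of $3+\epsilon$. The constants $1+2/e$ and $3$ are both optimal under the randomized Exponential Time Hypothesis. If the budget may be exceeded by any fixed factor $1+\delta$, the ratio falls back to $1+2/e+\epsilon$, in time $(k/\epsilon\delta)^{O(k)}n^{O(1/\delta^4)}$. Under the same hypothesis, every constant ratio below 3 needs an exponent that grows polynomially in $1/\delta$.

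**Keywords :** Approximation algorithms, Parameterized algorithms, Connected facility location, $k$-median, Steiner trees.

## 1 Introduction

The facilities of a network often have to be linked to each other as well as to their clients. Swamy & Kumar [18] introduced the following model for such networks. We have a connected graph $G=(V,E)$ with edge lengths, facilities $\mathcal F\subseteq V$ with opening costs $f_i$, clients $\mathcal D\subseteq V$ with demands $d_j$, and parameters $M\ge 1$ and $k$. Let $c(\cdot,\cdot)$ denote shortest-path distance, and let $\mathrm{st}(F)$ be the minimum length of a tree containing $F$. A non-empty set $F\subseteq\mathcal F$ has *building cost* and *assignment cost*

$$\mathrm{build}(F)=\sum_{i\in F}f_i+M\cdot \mathrm{st}(F),\qquad C(F)=\sum_{j\in\mathcal D}d_j\,c(j,F).$$

The *Connected k-Median* problem is to minimize $\mathrm{build}(F)+C(F)$ subject to $|F|\le k$. Dropping the bound on $|F|$ gives *Connected Facility Location* (ConFL).

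The known guarantees for connected $k$-median are much worse than those for $k$-median or for Steiner tree. Does combining the two problems create any new hardness? This question is cleanest for *FPT* algorithms, which run in time $g(k)n^{O(1)}$ on inputs of length $n$, because there both ingredients are understood. A Steiner tree on $k$ terminals can be computed exactly [5], and the optimal ratio for $k$-median is $1+2/e\approx1.736$ under standard hypotheses [4]. Any further loss must come from their interaction.

**The Budgeted Problem.** One can view $M$ as a Lagrange multiplier for a limit on the length of the tree. So we also consider the problem in which a budget $B$ is given, and we want to attain

$$OPT_B=\min\{C(F): |F|\le k,\ \mathrm{build}(F)\le B\}.$$

We assume that some $F$ meets the budget. With zero opening costs, the budget just bounds the length of the tree.

**Previous Work.** Swamy & Kumar [18] gave polynomial-time ratios of 15.55 for connected $k$-median and 8.55 for ConFL. Eisenbrand et al. [6] improved these to 6.85 and 4, and Grandoni & Rothvoß [9] obtained 3.19 for ConFL. A recent preprint [16] announces a polynomial-time $(1+2/e+\epsilon)$-approximation for $k$-median. Better subroutines can lower the constants in [6], but that analysis adds up the losses of several steps and does not approach $1+2/e$.

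The work closest to ours is that of Cohen-Addad et al. [4]. They give FPT ratios of $1+2/e+\epsilon$ for $k$-median and about 1.463 for facility location, with no connectivity requirement. Konjevod, Krumke & Marathe [14] give polylogarithmic bicriteria guarantees for a budgeted median tree problem with separate building and service metrics. Inamdar et al. [13] study FPT approximations for connected maximum coverage. The name "connected $k$-median" is also used for a different problem, in which each cluster must be connected [7].

**Our Results.** Our algorithms are randomized and succeed with probability at least $2/3$. Our lower bounds assume the Exponential Time Hypothesis (ETH), which we take to hold for randomized algorithms.

We give a $(1+2/e+\epsilon)$-approximation for connected $k$-median in time $(k/\epsilon)^{O(k)}n^{O(1)}$, for arbitrary demands, opening costs and $M$ (Theorem 4.1). This matches the lower bound inherited from $k$-median (Theorem 5.1). We also extend the FPT ratio of about 1.463 from facility location to ConFL (Theorem 4.2).

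The budgeted problem behaves differently. Its optimal FPT ratio is 3 (Theorems 2.2 and 5.4). If the building cost may be $(1+\delta)B$, we recover the ratio $1+2/e+\epsilon$ with an exponent of $O(1/\delta^4)$ (Theorem 3.6). For any constant ratio below 3, an exponent of $(1/\delta)^{\Omega(1)}$ is necessary (Theorem 5.4).

The constants in our exponents are very large. We do not improve any polynomial-time ratio for unrestricted $k$.

**Our Techniques.** As in [4], we guess a small ball around each optimal facility. Choosing a facility from each ball independently serves the clients well, but may destroy the tree. Choosing all of them together, along a guessed tree, preserves the tree but correlates the choices. Our lower bound shows that such correlation can push the ratio up to 3.

We therefore cut the tree into pieces and place the pieces independently. Within a piece, a linear program tracks the correlations exactly. The classical decomposition of Borchers & Du [2] needs $2^{\Theta(1/\delta)}$ terminals per piece, so enumerating its pieces would take time doubly exponential in $1/\delta$. We allow pieces of any size, and show that only $\mathrm{poly}(1/\delta)$ facilities below an edge of a piece compete for clients with the rest of that piece.

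Cutting is affordable only if the facilities are well separated. We enforce this by a greedy filtering step in the style of [17], which increases the assignment cost but also frees some facilities. We use these to give some balls a second independent trial, and the gain covers the whole loss. This is why the exponent does not depend on $\epsilon$.

The lower bound of 3 combines a covering gadget in the style of Lund & Yannakakis [15] with recursion along a tree, as used by Halperin & Krauthgamer [12].

## 2 Leaders and Radii

This section adapts the preprocessing of [4] to arbitrary demands. By scaling, we take the input numbers to be integers. We assume that $\epsilon$ is small, and prove bounds with error $O(\epsilon)$.

We first replace the clients by a *coreset* [3, 8]. This is a set of $N=O(k^2\epsilon^{-2}\log n)$ clients with new positive demands that, with probability at least 0.9, preserves $C(F)$ within a factor of $1\pm\epsilon$ for all $|F|\le k$.

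We recall the standard argument. Let $A$ be an $\alpha$-approximate $k$-median solution with $\alpha=O(1)$. If $C(A)=0$, merging coincident clients leaves at most $k$ of them. Otherwise let $W_j$ be the total demand of the cluster of $j$ in $A$. Averaging the triangle inequality over this cluster gives $c(j,F)\le c(j,A)+(C(A)+C(F))/W_j$. Hence $d_jc(j,F)\le s_jC(F)$, where
$$s_j=\alpha d_jc(j,A)/C(A)+(\alpha+1)d_j/W_j .$$
Since $\sum_js_j=O(k)$, sampling clients in proportion to $s_j$ and reweighting them gives a coreset, by a Chernoff bound and a union bound over $F$.

From now on we work with the coreset, which costs a factor of $1+O(\epsilon)$. Fix an optimal solution $F^*$ for budget $B$, and let $C^*=C(F^*)$. Let $D_i$ be the set of clients served by $i\in F^*$. We may assume that no $D_i$ is empty. By trying polynomially many values, we may also assume that we know a number $\Gamma\in[C^*,2C^*]$.

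**Lemma 2.1** *We can list $O(N^3/\epsilon)$ pairs so that every $i\in F^*$ has a listed pair $(\ell_i,r_i)$ with $c(i,\ell_i)\le r_i$. Moreover, if $\bar c_j=\max(c(j,i),r_i)$ for $j\in D_i$, then $\bar C:=\sum_jd_j\bar c_j\le(1+2\epsilon)C^*$.*

**Proof :** Let the *leader* $\ell_i$ be the client of $D_i$ nearest to $i$, and let $w_i$ be the largest demand in $D_i$. Obtain $r_i$ by rounding $c(i,\ell_i)$ up to a multiple of $\epsilon\Gamma/(Nw_i)$, with $r_i=0$ if $\Gamma=0$. There are $N$ choices for each of $\ell_i$ and $w_i$. Since $c(i,\ell_i)\le\Gamma/w_i$, there are $O(N/\epsilon)$ choices for the multiple. Each client has $d_j\bar c_j\le d_jc(j,i)+\epsilon\Gamma/N$, which gives the bound on $\bar C$. ■

Since $(\log n)^k\le k^{O(k)}n$, there are $(k/\epsilon)^{O(k)}n^{O(1)}$ tuples of at most $k$ listed pairs.

**Theorem 2.2** *In time $(k/\epsilon)^{O(k)}n^{O(1)}$, a randomized algorithm finds $F$ with $|F|\le k$, $\mathrm{build}(F)\le B$ and $C(F)\le(3+\epsilon)\,OPT_B$.*

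**Proof :** For each tuple, we find facilities $x_i$ with $c(x_i,\ell_i)\le r_i$ that minimize $\sum_if_{x_i}+M\cdot\mathrm{st}(\{x_i\}_i)$. This is trivial for a single pair. Otherwise multiply the edge lengths by $M$, and for each $i$ add a terminal joined to every eligible facility $x$ by an edge of length $\Lambda+f_x$. For large $\Lambda$, every terminal is a leaf of the optimal Steiner tree, which we compute using [5].

For the correct tuple the minimum is at most $B$, and each $j\in D_i$ has $c(j,x_i)\le c(j,i)+2r_i\le3\bar c_j$. We return the best set that meets the budget. ■

## 3 An Algorithm for the Budgeted Problem

Fix $\delta\in(0,1)$ and let $q=\lceil60/\delta\rceil$.

### 3.1 Overview of the algorithm

In Phase 1 we guess a *plan*. A plan fixes the shape of the network, the cost of each part, and the places where it is cut into pieces. In Phase 2 we solve a linear program to decide where the pieces should lie in $G$, and then place them independently at random. Every outcome nearly meets the budget, so the linear program only has to control the assignment cost.

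By a *binary tree* we mean a rooted tree in which every internal node has two children. A node counts as lying below itself. To *cut* an internal non-root node, we split it into two copies, one keeping the parent edge and the other keeping the child edges. The resulting components are the *pieces*.

### 3.2 Details of the algorithm

**Phase 1.** A plan consists of the following data.

1. One or two binary trees, called *layers*, with at most $k$ leaves in total. These leaves are the *slots*.
2. A vertex $\ell_s$ and a radius $r_s$ for each slot $s$, with $Mr_s\le B/q$. The pair $(\ell_s,r_s)$ comes from the list of Lemma 2.1, except that at most $12q^2$ slots may use an arbitrary vertex with radius 0. If there are two layers, some pair occurs in both.
3. A set $U$ of nodes to be cut, and a slot $s(u)$ for each $u\in U$.
4. An *allowance* $\beta_{uw}$ for each edge, $\beta_s$ for each slot, and $\beta_u$ for each $u\in U$. These are non-negative integer multiples of $B/(3kq)$ satisfying
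$$\sum_{uw}\beta_{uw}+\sum_s\beta_s\le\Big(1+\frac4q\Big)B,\qquad \sum_{u\in U}\beta_u\le\frac{27B}{q}.\tag{1}$$

A *placement* of a piece $Q$ maps each node $u$ of $Q$ to a vertex $x_u\in V$ so that

$$\begin{aligned}
&M\,c(x_u,x_w)\le\beta_{uw}&&\text{for each edge }uw,\\
&x_s\in\mathcal F,\quad f_{x_s}\le\beta_s,\quad c(x_s,\ell_s)\le r_s&&\text{for each slot }s,\\
&M\,c(x_u,\ell_{s(u)})\le\beta_u&&\text{for each copy of a cut node }u.
\end{aligned}\tag{2}$$

For a client $j$, let $b_j=\min_s\big(c(j,\ell_s)+r_s\big)$. Call slot $s$ *relevant* to $j$ if

$$r_s>0,\qquad r_s/4\le b_j\le10r_s,\qquad c(j,\ell_s)\le b_j+r_s.\tag{3}$$

Let $R_{jQ}$ be the set of slots of $Q$ that are relevant to $j$. Two slots *compete* if they are relevant to a common client. For a node $w$ of $Q$, let $X(w)$ be the set of slots of $Q$ below $w$ that compete with a slot of $Q$ not below $w$. The plan is *narrow* if $|X(w)|\le360(q^2+1)^2$ for every node of every piece. We run Phase 2 on every narrow plan.

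**Phase 2.** Each internal node $u$ of a piece, with children $u_1,u_2$, has a *bag*
$$Y_u=\{u,u_1,u_2\}\cup X(u_1)\cup X(u_2).$$
The bags of a parent and a child in the same piece are *adjacent*. A piece with a single node has one bag, containing that node. We need three properties of the bags of a piece $Q$.

- Every node and every edge lies in a bag.
- The bags containing a given node form a subtree. A node that is not a slot can occur only in its own bag and its parent's bag. If a slot $s$ is in $X(w)$, then it is in $X(w')$ for every $w'$ between $s$ and $w$.
- Each set $R_{jQ}$ lies in one bag. If it has at least two slots and $u$ is their lowest common ancestor, then each of them competes with a slot below the other child of $u$. So $R_{jQ}\subseteq Y_u$.

We use a variable $y_{Y,\sigma}$ for each bag $Y$ and each map $\sigma:Y\to V$ that satisfies the conditions in (2) involving only nodes of $Y$. Fix a bag $Y\supseteq R_{jQ}$ of $Q$. Let $p_{jQ}(t)$ be the sum of $y_{Y,\sigma}$ over the maps $\sigma$ that put some slot of $R_{jQ}$ within distance $t$ of $j$, and let $z_j(t)=\sum_Qp_{jQ}(t)$.

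Fix a rational $a\in[0.23,0.4]$. Let $\psi$ be the function with $\psi(0)=1$, $\psi(1)=a$ and $\psi(z)=1/7$ for $z\ge2$ that is linear on $[0,1]$ and on $[1,2]$. It is convex and non-increasing. We solve

$$\begin{aligned}
\min\quad&\sum_jd_j\int_0^{b_j}\psi\big(z_j(t)\big)\,dt&&&&\text{(LP)}\\
\text{s.t.}\quad&\sum_\sigma y_{Y,\sigma}=1&&\text{for all bags }Y\\
&\sum_{\sigma\text{ extends }\tau}y_{Y,\sigma}=\sum_{\sigma'\text{ extends }\tau}y_{Y',\sigma'}&&\text{for adjacent }Y,Y'\text{ and }\tau:Y\cap Y'\to V\\
&y\ge0.
\end{aligned}$$

The integrand changes only at the distances from $j$ to the facilities, and $\psi$ is a maximum of three linear functions. So this is a linear program. As the plan is narrow, each bag has $n^{O(q^4)}$ variables. We discard the plan if (LP) is infeasible.

We round each piece by the standard junction-tree procedure (see [19]). Draw a map for the top bag according to $y$. Then move downwards, drawing the map for each bag conditioned on its intersection with the parent bag. The constraints of (LP) and the first two properties above ensure that this gives a placement, and that its restriction to each bag $Y$ has distribution $y_{Y,\cdot}$.

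We round the pieces independently and open $F=\{x_s: s\text{ is a slot}\}$. We repeat the rounding $O(1/\epsilon)$ times for each plan, and return the set of least assignment cost.

### 3.3 Analysis

**Lemma 3.1** *Every set $F$ produced has $|F|\le k$, $\mathrm{build}(F)\le(1+\delta)B$, and $c(j,F)\le b_j$ for all $j$.*

**Proof :** The first and last claims follow from the definitions. For the second, join $x_u$ to $x_w$ by a shortest path for each edge $uw$ of each piece. Join the two copies of each $u\in U$ through $\ell_{s(u)}$, at cost at most $2\beta_u$. If there are two layers, join them through the vertex of a common pair, at cost at most $2B/q$. This connects $F$. By (1), the total including opening costs is at most $(1+4/q+54/q+2/q)B\le(1+\delta)B$. ■

**Lemma 3.2** *If $a\ge1/e$, the expectation of $C(F)$ in one rounding is at most the value of (LP).*

**Proof :** We have $e^{-z}\le\psi(z)$ at $z=0,1,2$, and hence for all $z\ge0$ because $e^{-z}$ is convex and decreasing. By independence,
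$$\Pr[c(j,F)>t]\le\prod_Q\big(1-p_{jQ}(t)\big)\le e^{-z_j(t)}\le\psi\big(z_j(t)\big).$$
This probability is 0 for $t\ge b_j$. Integrating over $t$ proves the lemma. ■

It remains to find a narrow plan for which (LP) has small value. We first show how to cut an optimal Steiner tree.

A *skeleton* of a non-empty set $A\subseteq V$ is a binary tree whose nodes $u$ have locations $o_u\in V$, such that the leaves are located one at each element of $A$ and the edge lengths $c(o_u,o_w)$ sum to $\mathrm{st}(A)$. To obtain one, root an optimal Steiner tree and attach a leaf at each element of $A$ by an edge of length 0. Then remove all other leaves, shortcut nodes with one child, and split nodes with more than two children.

Every edge on the path between leaves $s$ and $s'$ has length at most $c(o_s,o_{s'})$. Otherwise, exchanging it for a shortest path from $o_s$ to $o_{s'}$ would connect $A$ at length less than $\mathrm{st}(A)$.

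Suppose that each leaf $s$ has a radius $r_s\ge0$. Let $\rho(u)$ be the minimum, over leaves $s$ below $u$, of $r_s$ plus the length of the skeleton path from $u$ to $s$. Given $K\geq1$, call two leaves $s,s'$ *close* if their radii are positive and $c(o_s,o_{s'})\le K\min(r_s,r_{s'})$.

**Lemma 3.3** *For every $p\ge1$, a skeleton of $A$ can be cut at a set $U$ of nodes so that*

*(i) $\sum_{u\in U}\rho(u)\le\big(\mathrm{st}(A)+\sum_sr_s\big)/p$, and*

*(ii) for each node $w$ of each piece $Q$, at most $2K(p+1)^2$ skeleton leaves in $Q$ below $w$ are close to a skeleton leaf in $Q$ not below $w$.*

**Proof :** We compute loads from the bottom up. A leaf has $\lambda(s)=\lambda'(s)=r_s$. An internal node has
$$\lambda(u)=\sum_{w\text{ child of }u}\big(c(o_u,o_w)+\lambda'(w)\big).$$
If an internal node $u$ is not the root and $\lambda(u)\ge(p+1)\rho(u)$, we cut it and set $\lambda'(u)=\rho(u)$. Otherwise we set $\lambda'(u)=\lambda(u)$. By induction, $\lambda'(u)\ge\rho(u)$ for all $u$.

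The load of the root is $\mathrm{st}(A)+\sum_sr_s-\sum_{u\in U}(\lambda(u)-\rho(u))$. It is non-negative, and each subtracted term is at least $p\rho(u)$. This proves (i).

Part (ii) is trivial if $w$ is the top or a leaf of $Q$. Otherwise $w$ is an internal non-root node that was not cut, so $\lambda(w)<(p+1)\rho(w)$.

Let $s$ be one of the leaves being counted, and let $w=u_0,u_1,\dots,u_m=s$ be the path to it. No node of this path was cut. It is part of the path from $s$ to a close leaf, so each of its edges has length at most $Kr_s$. Hence $\rho(u_t)\ge\rho(w)-tKr_s$. Taking $t=m$ also gives $\rho(w)\le(m+1)Kr_s$.

For $t<m$, let $w_t$ be the child of $u_t$ that is off the path. It contributes $c(o_{u_t},o_{w_t})+\lambda'(w_t)\ge\rho(u_t)$ to $\lambda(w)$. The leaf $s$ contributes $r_s=\rho(u_m)$. Therefore
$$\lambda(w)\ge\sum_{t=0}^m\rho(u_t)\ge\sum_{t\ge0}\max\big(\rho(w)-tKr_s,\,0\big)\ge\frac{\rho(w)^2}{2Kr_s}.$$
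Together with $\rho(w)>\lambda(w)/(p+1)$, this gives $r_s>\lambda(w)/\big(2K(p+1)^2\big)$. The radii of the counted leaves sum to at most $\lambda(w)$, so (ii) follows. ■

We now construct a plan from $F^*$, using the pairs $(\ell_i,r_i)$ of Lemma 2.1. Let $\theta=1/(6q)$.

**Hubs.** Scan $F^*$ in non-decreasing order of $r_i$. If an earlier hub $h$ has $c(i,h)\le\theta r_i$, make $i$ a *satellite* of one such hub and set $h(i)=h$. Otherwise make $i$ a *hub* and set $h(i)=i$. Let $H$ be the set of hubs. Then $\mathrm{build}(H)\le B$, and distinct hubs satisfy $c(h,h')>\theta\max(r_h,r_{h'})$.

List the hubs as $h_1,h_2,\dots$ along a closed tour of length at most $2\,\mathrm{st}(H)$. If $|H|\ge2$, the step leaving $h$ has length at least $\theta r_h$, and so
$$\sum_{h\in H}(f_h+Mr_h)\le12qB.\tag{4}$$
Call a hub *pinned* if it is the only hub or if $f_h+Mr_h>B/q$. At most $12q^2$ hubs are pinned.

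**Hubs with a second trial.** Give $h_t$ the coordinate $\sum_{t'<t}\big(f_{h_{t'}}+Mc(h_{t'},h_{t'+1})\big)$, which lies in $[0,2B]$. Dividing this range into $q$ equal intervals partitions $H$ into $q$ classes. Let $S$ be the sum of $d_j\bar c_j$ over the clients of all satellites. Choose a class whose satellites account for at least $S/q$ of this sum. Let $H'$ consist of the unpinned hubs in this class that have a satellite.

The coordinates of the first and last hubs of $H'$ differ by at most $2B/q$, and the last one has opening cost at most $B/q$. So $\mathrm{build}(H')\le3B/q$ if $H'\neq\emptyset$. Also $|H|+|H'|\le k$, because each hub in $H'$ has a satellite of its own.

**The plan.** The layers are a skeleton of $H$ and, if $H'\ne\emptyset$, a skeleton of $H'$. A slot located at $h$ gets the pair $(h,0)$ if $h$ is pinned, and $(\ell_h,r_h)$ otherwise. We cut each layer by Lemma 3.3 with $K=180$ and $p=q^2$, and let $s(u)$ be the slot attaining $\rho(u)$. The allowances $\beta_{uw}$, $\beta_s$ and $\beta_u$ are the values $Mc(o_u,o_w)$, $f_{o_s}$ and $M\rho(u)$, rounded up to multiples of $B/(3kq)$. If $B=0$, all these values are 0.

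**Lemma 3.4** *This is a narrow plan, and $x_u=o_u$ is a placement of each of its pieces.*

**Proof :** Items 1–3 of the definition hold by construction. There are at most $3k$ edges and slots, so the first sum in (1) is at most $B+3B/q+B/q$.

In each layer we have $M\sum_sr_s\le12qB$, either by (4) or because the only hub is pinned. By Lemma 3.3(i), each layer then has $M\sum_{u}\rho(u)\le(B+12qB)/q^2\le13B/q$, where the sum is over its cut nodes. There are at most $k$ cut nodes in all, so after rounding the second sum in (1) is at most $27B/q$.

Conditions (2) hold because $c(o_s,\ell_s)\le r_s$, and hence $c(o_u,\ell_{s(u)})\le\rho(u)$.

Finally, if $s$ is relevant to $j$, then (3) gives $c(j,o_s)\le b_j+2r_s\le9b_j$. So slots $s,s'$ that are both relevant to $j$ have $c(o_s,o_{s'})\le18b_j\le180\min(r_s,r_{s'})$. Thus competing slots are close, and the plan is narrow by Lemma 3.3(ii). ■

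**Lemma 3.5** *For this plan and any $a\in[0.23,0.4]$, the value of (LP) is at most $(1+2a)\bar C$.*

**Proof :** Take the integral solution given by the placements $x_u=o_u$. Consider $j\in D_i$, let $h=h(i)$, and let $I_j$ be the integral for $j$ in the objective. We have $r_h\le r_i\le\bar c_j$. Also $c(j,h)\le\bar c_j$ if $i$ is a hub, and $c(j,h)\le(1+\theta)\bar c_j$ if $i$ is a satellite.

Put $a_j=1/7$ if $h$ is pinned or in $H'$, and $a_j=a$ otherwise. We claim that
$$I_j\le c(j,h)+2a_j\bar c_j.\tag{5}$$
We always have $I_j\le b_j$. If $h$ is pinned, then $b_j\le c(j,h)$ and (5) holds. So assume that $h$ is not pinned, and note that $b_j\le c(j,h)+2r_h$.

Suppose that the slots located at $h$ are relevant to $j$. For $t\ge c(j,h)$ we then have $z_j(t)\ge1$. If $h\in H'$ we even have $z_j(t)\ge2$, since its two slots lie in different pieces. Hence $I_j\le c(j,h)+2a_jr_h$, which gives (5).

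Otherwise one of the conditions in (3) fails, and there are three cases.

1. $r_h=0$ or $c(j,\ell_h)>b_j+r_h$. Then $b_j\le c(j,h)$.
2. $b_j<r_h/4$. Then $b_j\le\frac27\bar c_j$.
3. $b_j>10r_h$. Then $8r_h<c(j,h)\le\frac87\bar c_j$, so $b_j\le c(j,h)+\frac27\bar c_j$.

Each case gives (5), because $a_j\ge1/7$.

Now sum (5) over the clients. Every client of a satellite of the chosen class has $a_j=1/7$, so
$$\sum_jd_jI_j\le(1+2a)\bar C+\theta S-2\Big(a-\frac17\Big)\frac Sq .$$
Since $2(a-1/7)>1/6$ and $\theta=1/(6q)$, the last two terms sum to at most 0. ■

**Theorem 3.6** *For all $\epsilon,\delta\in(0,1)$, a randomized algorithm running in time $(k/\epsilon\delta)^{O(k)}n^{O(1/\delta^4)}$ finds $F$ with $|F|\le k$, $\mathrm{build}(F)\le(1+\delta)B$ and $C(F)\le(1+2/e+\epsilon)\,OPT_B$.*

**Proof :** Take $a\in[1/e,\,1/e+\epsilon]$. By Lemmas 2.1, 3.2, 3.4 and 3.5, some narrow plan gives expected assignment cost at most $(1+2/e+O(\epsilon))C^*$. By Markov's inequality, with probability at least 0.9 one of the $O(1/\epsilon)$ roundings costs at most $1+\epsilon$ times this bound. Lemma 3.1 gives the other guarantees.

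There are $k^{O(k)}$ choices for the layers, $U$ and the slots $s(u)$, and $(kq)^{O(k)}$ choices for the allowances. There are $(k/\epsilon)^{O(k)}n^{O(q^2)}$ choices for the pairs. Each narrow plan is processed in time $\mathrm{poly}(k/\epsilon)\,n^{O(q^4)}$. ■

## 4 The Connected k-Median Problem

When the building cost is part of the objective, we can afford to lose a factor of $1+2/e$ on it as well. So a constant $\delta$ suffices.

**Theorem 4.1** *There is a randomized $(1+2/e+\epsilon)$-approximation algorithm for the Connected k-Median problem with running time $(k/\epsilon)^{O(k)}n^{O(1)}$. The exponent of $n$ is an absolute constant.*

**Proof :** Apply Theorem 3.6 with $\delta=1/2$, for $B=0$ and for each $B=1.1^t$, $t\ge0$, until $B$ exceeds $\mathrm{build}(\mathcal F)$. Connect each resulting set by an optimal Steiner tree [5], and return the cheapest solution. Let $O$ be an optimal solution. Some tried budget lies between $\mathrm{build}(O)$ and $1.1\,\mathrm{build}(O)$. For it, we get total cost at most $1.65\,\mathrm{build}(O)+(1+2/e+\epsilon)C(O)$, and $1.65<1+2/e$. ■

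### 4.1 Extension to Connected Facility Location

Let $\gamma\approx1.463$ be the solution of $\gamma=1+2e^{-\gamma}$. This is the FPT ratio obtained for facility location in [4], and also the polynomial-time hardness bound of [10].

**Theorem 4.2** *Given $k$, a randomized algorithm running in time $(k/\epsilon)^{O(k)}n^{O(1/\epsilon^4)}$ finds a ConFL solution that costs at most $\gamma+\epsilon$ times as much as the best solution with at most $k$ facilities.*

**Proof :** Use a coreset for sets of size $2k$. Take $\delta=\epsilon$, guess $B$ within a factor of $1+\epsilon$, and choose rationals $a\in[e^{-\gamma},e^{-\gamma}+\epsilon]$ and $\gamma'\in[\gamma,\gamma+\epsilon]$. Since $e^{-\gamma}>0.23$, Lemma 3.5 applies.

In Phase 2, independently for each piece and with probability $\gamma'-1$, draw a second independent placement and open its facilities too. Then
$$\Pr[c(j,F)>t]\le\prod_Q\big(1-p_{jQ}(t)\big)\big(1-(\gamma'-1)p_{jQ}(t)\big)\le e^{-\gamma z_j(t)}\le\psi\big(z_j(t)\big).$$
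So for the plan of Lemma 3.4, the expected assignment cost is at most $(1+2a)\bar C\le(\gamma+O(\epsilon))C^*$.

The second placements have expected cost at most $(\gamma'-1)(1+4/q)B$. We join each of them to the first placement of the same piece. If the top of the piece is a cut node $u$, this costs at most $2\beta_u$. At most two other pieces exist, and we join each through one of its leaves at cost at most $54B/q$. By (1), all these connections cost $O(B/q)$. Hence the expected building cost is at most $(\gamma+O(\epsilon))B$. We repeat the rounding as before and keep the solution of least total cost. ■

The theorem also applies with the parameter $W/M$, where $W=\sum_jd_j$. Take a tour of length at most $2\,\mathrm{st}(O)$ through an optimal ConFL solution $O$, cut it into $k=\lceil 2W/(\epsilon M)\rceil$ equal arcs, and keep one facility from each arc that has any. This adds at most $2W\,\mathrm{st}(O)/k\le\epsilon M\,\mathrm{st}(O)$ to the cost.

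## 5 Lower Bounds

The first bound is inherited from $k$-median, by the reduction of Guha & Khuller [10].

**Theorem 5.1** *Assuming ETH, connected $k$-median has no FPT $(1+2/e-\epsilon)$-approximation for any $\epsilon>0$, even with $M=1$ and zero opening costs.*

**Proof :** Fix $\eta>0$. Under ETH, no FPT algorithm distinguishes set systems in which $k$ sets cover all $u$ elements from those in which any $k$ sets cover at most $(1-1/e+\eta)u$ elements [11, Proposition 1.7]. Take the incidence graph, add a vertex adjacent to all sets, and give every edge length 1. The sets are the facilities, and the elements are clients of demand $d=\lceil k/\eta\rceil$. In the first case the optimum is at most $du+k\le(1+\eta)du$. In the second it is at least $(1+2/e-2\eta)du$, because an uncovered element is at distance at least 3. Now take $\eta$ small. ■

We turn to the budgeted problem. A *2-CSP* has variables over an alphabet $\Sigma$ and constraints, each on two distinct variables. We call the variables and constraints *items*, and let $m$ be the number of items. We use the following result of Guruswami et al. [11], which was strengthened in [1]:

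> Assuming ETH, for every $\eta>0$ there is $\zeta>0$ such that no algorithm with running time $g(m)|\Sigma|^{O(m^\zeta)}$, for computable $g$, distinguishes satisfiable 2-CSPs from *unsound* ones, in which every assignment satisfies at most an $\eta$ fraction of the constraints.

Fix $\epsilon\in(0,1)$, and set $b=\lceil5/\epsilon\rceil$, $h=32b^2$ and $\eta=1/(2b^2)$.

**Tests.** A *label* of a variable is a symbol of $\Sigma$. A label of a constraint is a pair of symbols that satisfies it, and we may assume that one exists. Encode $\Sigma$ by bit strings of length $\lceil\log_2|\Sigma|\rceil$. The affine functions over $GF(2)$ then form a family of $O(|\Sigma|)$ maps $\chi:\Sigma\to\{0,1\}$ whose values are uniform and pairwise independent.

A *test* is a triple $(\phi,u,\chi)$, where $\phi$ is a constraint and $u$ is one of its variables. The variable $u$ with label $\alpha$ *passes* this test if $\chi(\alpha)=0$. The constraint $\phi$ passes if its label gives $u$ a value $\alpha$ with $\chi(\alpha)=1$. No other item passes. If the labels come from a satisfying assignment, every test is passed by exactly one item.

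A *position* is a sequence of at most $h$ items, and it is *full* if it has length $h$. A *word* is a position with a label on each entry. A word of length $t$ passes a tuple of $h$ tests if its $i$th entry passes the $i$th test for all $i\le t$. A *strategy* is a set of words that is closed under prefixes and has exactly one word at each position.

**Lemma 5.2** *If the 2-CSP is unsound, then for any strategy, at most a $2/b$ fraction of the tuples of tests are passed by a full word of the strategy.*

**Proof :** Draw the $h$ tests independently and uniformly. Let $Z_t$ be the number of words of length $t$ in the strategy that pass, so $Z_0=1$. For a word $w$ of length $t<h$, its one-step extensions in the strategy define a labelling $\pi_w$ of all the items. If test number $t+1$ is $(\phi,u,\chi)$, then
$$Z_{t+1}-Z_t=\sum_{w}\Big(\chi\big(\pi_w(\phi)|_u\big)-\chi\big(\pi_w(u)\big)\Big)=\sum_{\alpha\in\Sigma}\nu_\alpha\,\chi(\alpha).$$
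Here $w$ ranges over the $Z_t$ passing words, and the $\nu_\alpha$ are integers that sum to 0 and do not depend on $\chi$. Over the choice of $\chi$, this increment has mean 0 and variance $\frac14\sum_\alpha\nu_\alpha^2$. So $Z_t$ is a martingale. Also $Z_{t+1}\le2Z_t$.

Suppose that $1\le Z_t\le b$. Give each variable $u$ the list of its labels $\pi_w(u)$ over the passing words $w$. If a constraint can be satisfied from the lists, a random choice from the lists satisfies it with probability at least $1/b^2$. So at most an $\eta b^2=1/2$ fraction of the constraints can be satisfied from the lists.

For any other constraint $\phi$ and any passing $w$, the pair $\pi_w(\phi)$ gives one of its variables $u$ a value $\alpha$ outside the list of $u$. For this choice of $(\phi,u)$ we have $\nu_\alpha\ge1$. Such a choice occurs with probability at least $1/4$, so the conditional variance of the increment is at least $1/16$.

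Let $\tau$ be the first $t$ with $Z_t=0$ or $Z_t>b$, with $\tau=\infty$ if there is none. Let $Z=Z_{\min(\tau,h)}$. Then $\mathbb E[Z]=1$ and $0\le Z\le2b$, so
$$2b\ge\mathbb E[Z^2]\ge\frac h{16}\Pr[\tau>h].$$
Hence $\Pr[\tau>h]\le1/b$. Markov's inequality gives $\Pr[Z>b]\le1/b$. If $Z_h>0$, then one of these two events occurs. ■

**The instance.** Let $L=m^h$ be the number of full positions, and let $L_0<L$ be the number of positions that are neither empty nor full. Let $T$ be the number of tuples of $h$ tests. The graph has a vertex for each word, a vertex for each tuple, a *terminal* for each full position, and a vertex $v$. Its edges are as follows.

- Each non-empty word is joined to its longest proper prefix. This edge has length $L$ if the word is full, and length 1 otherwise.
- Each tuple is joined by edges of length $L$ to the full words that pass it.
- Each terminal is joined by edges of length $2L$ to the words at its position.
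- The vertex $v$ is joined to the empty word by an edge of length $2L$.

Every test is passed by some labelled item, so the graph is connected. The facilities are the full words, the terminals and $v$, all with opening cost 0. Each tuple is a client of demand 1. The terminals and $v$ are clients of demand $2T$. We set $M=1$, $k=2L+1$ and $B=2L+L_0+3L^2$.

**Lemma 5.3** *If the 2-CSP is satisfiable, then $OPT_B\le TL$. If it is unsound, then every $F$ with $\mathrm{build}(F)<B+1$ has $C(F)>(3-\epsilon)TL$.*

**Proof :** A satisfying assignment labels all the items and so defines a strategy. Open its full words, the terminals and $v$. Together with the other words of the strategy, they span a tree of length $B$. Every tuple is passed by an open word, so the assignment cost is at most $TL$.

Now let the 2-CSP be unsound and let $\mathrm{build}(F)<B+1$. If $F$ misses $v$ or a terminal, then $C(F)\ge4TL$. So assume that it contains them all. By integrality, $F$ lies in a tree of length at most $B$. Root this tree at $v$, and charge each other vertex the length of its parent edge.

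The empty word and the $L$ terminals are charged $2L$ each. The parents of the terminals are $L$ full words, one at each full position, and they are charged at least $L$ each. This leaves at most $L_0<L$. So the tree contains no tuple and no other full word, and every terminal is a leaf. The tree must therefore contain all prefixes of these $L$ words. This takes at least one word at each of the $L_0$ intermediate positions, each charged at least 1, so there is exactly one at each. Thus the words in the tree form a strategy.

Consider a tuple that is passed by no full word of this strategy. A path from it to $F$ first enters a full word outside $F$. It then either takes an edge of length $2L$, or takes an edge of length $L$ to a vertex that is not a facility. In the latter case it must later enter a facility, by an edge of length at least $L$. So the tuple is at distance at least $3L$ from $F$. Every other tuple is at distance at least $L$. By Lemma 5.2, $C(F)\ge(3-4/b)TL>(3-\epsilon)TL$. ■

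**Theorem 5.4** *Assume ETH. For every $\epsilon\in(0,1)$ there is $\xi>0$ such that no algorithm, given a budgeted instance and $\delta\in(0,1)$, finds $F$ with*
$$|F|\le k,\qquad \mathrm{build}(F)\le(1+\delta)B,\qquad C(F)\le(3-\epsilon)\,OPT_B$$
*in time $g(k,\delta)\,n^{O(\delta^{-\xi})}$ for a computable $g$. In particular, there is no FPT $(3-\epsilon)$-approximation that respects the budget. This holds even with $M=1$ and zero opening costs.*

**Proof :** Take $\xi=\zeta/(2h)$, and run the algorithm on the instance above with $\delta=1/(2B)$. By Lemma 5.3, the cost of its output distinguishes satisfiable 2-CSPs from unsound ones. The instance has size $(m|\Sigma|)^{O(h)}$, where $h$ is a constant. Both $k$ and $\delta$ depend only on $m$, and $1/\delta\le12m^{2h}$. So the running time is $g'(m)|\Sigma|^{O(m^\zeta)}$ for a computable $g'$, which is a contradiction. ■

Table 5.1 collects our bounds. We leave open whether the ratio in Theorem 4.1 can be reached in polynomial time.

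| Problem | Ratio | Exponent of $n$ | Lower bound under ETH |
|---|---|---|---|
| Connected $k$-median | $1+2/e+\epsilon$ | $O(1)$ | ratio $1+2/e-\epsilon$ |
| Budget respected | $3+\epsilon$ | $O(1)$ | ratio $3-\epsilon$ |
| Budget exceeded by $1+\delta$ | $1+2/e+\epsilon$ | $O(1/\delta^4)$ | exponent $(1/\delta)^{\Omega(1)}$ for ratio $3-\epsilon$ |
| ConFL, optimum opens at most $k$ | $\gamma+\epsilon$ | $O(1/\epsilon^4)$ | none proved here |

Table 5.1: The results of Sections 2–5. Each running time also has a factor exponential in $k$.
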